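\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm2e}
\RestyleAlgo{ruled}
\usepackage[compress]{cite}

\newtheorem{Problem}{\bf Problem}
\newtheorem{Definition}{\bf Definition}
\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Remark}{\bf Remark}
\newtheorem{Proposition}{\bf Proposition}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\blacksquare$\par}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\title{\LARGE \bf Collision-Free Defense Allocation in Convex Reach-Avoid Games: A Small Speed Margin Suffices for Small Robots in Teams of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allocating defender coalitions to attackers gives the standard performance guarantee in multiplayer reach-avoid games, but this guarantee is proved for point robots that may pass through one another. We extend it to defenders that must not collide, with a body size that does not depend on the number of robots or on the size of the domain. The domain and the target are convex, and the defenders are at least as fast as the attackers and may capture repeatedly. Suppose that the robots start with clearance $s$, that the capture radii lie between $s$ and $\kappa s$, and that $\kappa\geq2$ also bounds the ratio of defender speeds and the aspect ratio of the domain. If their speeds are raised by a factor $1+\eps$ with $0<\eps\leq1$, defenders of diameter at most $(\eps/\kappa)^{\alpha}s$ can keep every attacker of any feasible allocation out of the target without colliding. The exponent $\alpha$ depends only on the dimension. The speed margin cannot be dropped: without it, for every body size and every enlargement of the capture radii, the guarantee fails on some instance with slightly unequal defender speeds. The strategy converts crowds of defenders into static barriers and spreads the remaining traffic by a multiscale online tracking algorithm.
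\end{abstract}

\begin{IEEEkeywords}
Multirobot systems, reach-avoid games, collision avoidance, task allocation, online motion planning.
\end{IEEEkeywords}

\section{Introduction}

A team of robots that defends a region has to respond to its opponents while keeping its own members apart. The first requirement is the subject of multiplayer reach-avoid games, in which attackers try to enter a target set and defenders try to capture them beforehand. Large games of this kind are treated by decomposition. One determines which coalitions of defenders can stop which individual attackers, and then allocates disjoint coalitions to as many attackers as possible \cite{chen,yan1,yan2,liu}. If $\Gamma$ of the $M$ attackers are allocated, then at most $M-\Gamma$ reach the target, whatever they do. We call this the \emph{allocation guarantee}. Liu et al.\ \cite{liu} establish it for general convex domains and targets, with heterogeneous speeds and positive capture radii.

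The decomposition is valid because point robots never obstruct each other. For robots with bodies, the subgames are coupled. In the Gazebo experiments of \cite{liu}, for example, the defense commands pass through a control barrier function filter \cite{wang} to prevent collisions. The winning proof has each defender move at full speed toward its waypoint, so it does not apply to the filtered commands. This paper asks whether the allocation guarantee can be achieved by defenders that must avoid each other.

The difficulty lies in the size of the team. The attackers decide where the defenders must go, and can draw arbitrarily many of them to the same place. If $N$ defenders in $\R^n$ close in on $N$ nearly stationary attackers that stand together, all nominal trajectories enter a ball whose radius is about the capture radius $r$. Any correction that keeps each robot within $O(r)$ of its nominal position then needs a body diameter of $O(rN^{-1/n})$. A guarantee for robots of a fixed size must therefore change what the defenders do when they become crowded.

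Our approach rests on a difference of one dimension. Sealing a region of size $H$ takes on the order of $H^{n-1}$ robots, whereas the region has room for on the order of $H^n$. A crowd can thus finish all of its tasks collectively long before it becomes a jam. We use this to design a strategy for virtual point robots that never becomes too dense. We then show that physical robots can follow any such strategy online, without collisions and with little extra speed.

\subsection{Related Work}

Matching defenders to attackers from pairwise outcomes is due to Chen et al.\ \cite{chen}. Yan et al.\ allocate coalitions in planar \cite{yan1} and spatial \cite{yan2} games, and Liu et al.\ \cite{liu} treat general convex geometry through safe-reachable sets and convex programming. Later work addresses polygonal obstacles \cite{yan3}, information delay \cite{zhao}, discrete-time pursuit \cite{discrete}, and the number of defenders that a coalition needs \cite{helly}. These works model the robots as points.

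The closest work on collisions between defenders is that of Chipade et al.\ \cite{chipade}. For damped double integrators, they penalize predicted collisions in the assignment and resolve the remaining conflicts with barrier functions. Their interception theorem concerns a single defender-attacker pair. We know of no earlier result that guarantees both the allocation bound and collision avoidance for teams of arbitrary size.

Guarantees that are independent of team size are known in coordinated motion planning. Turpin et al.\ \cite{turpin} show that an assignment minimizing the sum of squared distances gives collision-free straight paths for well-separated interchangeable robots. Demaine et al.\ \cite{demaine} move well-separated labeled robots to their goals within a constant factor of the unobstructed time, and show that no constant factor suffices for densely packed disks. In both works the goals are known in advance and are separated. Here they are revealed by an adversary, they may coincide, and only a factor $1+\eps$ can be lost.

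We use several known ideas. Our pursuit law is the resolving-function method of Pshenichnyi and Chikrii \cite{pshenichnyi,chikrii}. The confinement of an evader to its initial dominance region is also known \cite{petrosyan,dorothy,huang}, and we reprove it in the quantitative form that we need. Our start-up phase uses the assignment of \cite{turpin}. The spreading step is a deterministic relative of load balancing through intermediate points \cite{valiant}, and the final avoidance step uses velocity obstacles \cite{fiorini}.

\subsection{Contributions}

The results below concern convex games in any dimension $n\geq2$. An instance is $(\kappa,s)$-regular if it has initial clearance $s$, capture radii in $[s,\kappa s]$, and defender speed ratio and domain aspect ratio at most $\kappa$ (Definition~\ref{def:regular}).

\begin{enumerate}
\item On every regular instance, defenders of diameter at most $(\eps/\kappa)^{\alpha(n)}s$ achieve the full allocation guarantee without collisions if their speeds are raised by the factor $1+\eps$ (Theorem~\ref{thm:main}). The capture radii are unchanged. The bound on the diameter involves neither the team sizes nor the size of the domain.
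\item A speed margin is necessary. For every body diameter and every additive enlargement of the capture radii, the guarantee fails at nominal speeds on some $(2,1)$-regular instance with unequal defender speeds (Theorem~\ref{thm:lower}).
\item We prove a tracking theorem that does not refer to the game (Theorem~\ref{thm:track}). Labeled robots with separated starting points can follow adversarial references online and without collisions, provided that the tolerances start at one and vary slowly, and that every ball of radius $L$ contains $O(L^{n-1})$ references with tolerance about $L$.
\end{enumerate}

The exponent $\alpha$ that comes from our proof is large, so the result establishes scalability but does not yield practical design values. It concerns the allocation guarantee, which can be weaker than the exact minimax value of the game.

\subsection{Organization and Notation}

Section~\ref{sec:2} formulates the problem. Section~\ref{sec:3} constructs the virtual defense, and Section~\ref{sec:4} proves the tracking theorem. Section~\ref{sec:5} combines them and shows that the speed margin is necessary. The propositions are proved in the Appendix.

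We write $\|\cdot\|$ for the Euclidean norm, $B(q,R)$ for a closed ball, and $t_+=\max(t,0)$. The nearest-point projection onto a closed convex set $X$ is $\Pi_X$; it is $1$-Lipschitz. Points are \emph{$\sigma$-separated} if their mutual distances are at least $\sigma$. The letter $C$ denotes a positive constant that depends only on $n$ and may change between occurrences.

\section{Problem Formulation}\label{sec:2}

We start from the model of \cite{liu}. The domain $\D\subset\R^n$, $n\geq2$, and the target $\G\subset\D$ are nonempty, compact and convex. There are $N$ defenders with positions $p^d_i$ and $M$ attackers with positions $p^a_j$, all moving in $\D$ as single integrators. Defender $i$ has nominal maximum speed $v_i$ and capture radius $r_i$. Attacker $j$ starts outside $\G$ and has maximum speed $w_j$, where $0<w_j\leq\min_iv_i$. It is captured once $\|p^a_j-p^d_i\|<r_i$ for some $i$.

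A defender may capture any number of attackers. Attackers are points and need not avoid each other. An attacker that is captured or reaches $\G$ stops and is not an obstacle. The payoff $J$ is the number of attackers that ever reach $\G$.

The initial \emph{safe-reachable set} of attacker $j$ against a coalition $\C$ is
\begin{multline*}
\Omega^{\C}_j=\Big\{q\in\D \;\Big|\; \|q-p^d_i(0)\|\geq\frac{v_i}{w_j}\|q-p^a_j(0)\|+r_i\\
\text{for all }i\in\C\Big\}.
\end{multline*}

\begin{Definition}[Feasible Allocation]
A \emph{feasible allocation} assigns pairwise disjoint coalitions $\C_j$ to some of the attackers so that $\Omega^{\C_j}_j\cap\G=\emptyset$ for each allocated attacker $j$. The largest possible number of allocated attackers is denoted by $\Gamma^*$.
\end{Definition}

The number $\Gamma^*$ is the optimal value, at the initial state, of the integer linear program of \cite{liu}. The best allocation guarantee for point robots is therefore $J\leq M-\Gamma^*$.

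We now give each defender a spherical body of diameter $\delta$. A motion is \emph{$\delta$-collision-free} if, at all times, the positions $p^d_i$ are $\delta$-separated and the bodies lie in $\D$. A defense strategy may use the past positions of the attackers, but not their future motion.

\begin{Problem}[Collision-Free Defense]\label{pb}
Given a feasible allocation and $\eps\in(0,1]$, find a defense strategy with $\|\dot p^d_i\|\leq(1+\eps)v_i$ such that, for every behavior of the attackers, the motion is $\delta$-collision-free and no allocated attacker reaches $\G$.
\end{Problem}

\begin{Definition}[Regular Instance]\label{def:regular}
Let $\kappa\geq2$ and $s>0$. An instance is \emph{$(\kappa,s)$-regular} if:
\begin{enumerate}
\item $\max_iv_i\leq\kappa\min_iv_i$, and $s\leq r_i\leq\kappa s$ for all $i$;
\item $\D$ contains a ball of radius $\diam(\D)/\kappa$;
\item initially, the defenders are at distance at least $s$ from each other and from $\partial\D$, and $\|p^d_i-p^a_j\|\geq r_i+s$ for all $i,j$.
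\end{enumerate}
\end{Definition}

Regularity puts no bound on $N$, on $M$, or on $\diam(\D)/s$. It also allows the safe-reachable sets to come arbitrarily close to the target.

To solve Problem~\ref{pb} on a regular instance, fix a sufficiently large constant $C_0=C_0(n)$ and let $E=\lceil C_0\kappa/\eps\rceil$. Choose the units of length and time so that $s=E^3$ and $\max_iv_i=1/4$. Then
\begin{equation}\label{eq:units}
E^3\leq r_i\leq E^4,\qquad \eps v_i\geq10/E.
\end{equation}
We write $X\lesssim Y$ for $X\leq E^CY$. We often use the fact that a ball of radius $\lesssim L$ can be covered by $\lesssim1$ balls of radius $L$.

The following notion connects the two parts of the solution.

\begin{Definition}[Sparsity]\label{def:sparse}
A family of points $y_i\in\R^n$ with weights $\rho_i\geq1$ is \emph{$Q$-sparse} if, for every $L\geq1$ and every ball $B$ of radius $L$,
\begin{equation*}
\big|\{i\mid y_i\in B,\ L\leq\rho_i<2L\}\big|\leq QL^{n-1}.
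\end{equation*}
\end{Definition}

The weight of a robot measures how far it may stray from its reference. Problem~\ref{pb} splits into two subproblems:
\begin{itemize}
\item \textbf{Sparse Defense Problem:} Stop the allocated attackers with virtual point robots that remain sparse and have weight one whenever they make a capture.
\item \textbf{Collision-Free Tracking Problem:} Follow a sparse family online, without collisions, with errors proportional to the weights.
\end{itemize}

\section{Sparse Defense for Point Robots}\label{sec:3}

In this section, each defender is represented by a virtual robot with a position $z_i\in\D$ and a \emph{clock} $h_i\geq0$. Virtual robots may overlap, and only those whose clock reads zero are relied upon for captures. The construction is defined for arbitrary $w_j$-Lipschitz attacker paths in $\D$.

\subsection{Pursuit with a Clock}

We first exchange a little speed for a margin in the capture radius. Let
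\begin{equation*}
u_i=v_i+1/E,\qquad \hat r_i=r_i-E^2.
\end{equation*}

\begin{Lemma}[Pursuit with a Clock]\label{lem:chase}
Let $i\in\C_j$. There are a $u_i$-Lipschitz path $z_i$ in $\D$ starting at $p^d_i(0)$, and a clock $h_i$ that starts at $\|p^d_i(0)-p^a_j(0)\|-\hat r_i$ and falls at a rate in $[1/E,1]$. Both are determined at time $t$ by the path of attacker $j$ on $[0,t]$. Up to and including the time at which $h_i=0$:
\begin{enumerate}
\item $\|z_i-p^a_j\|\leq\hat r_i+h_i$ and $p^a_j\in\Omega^{\{i\}}_j$;
\item if $h_i>0$, $g\in\D\setminus\Omega^{\{i\}}_j$ and $T=\|g-p^a_j\|/w_j$, then $T\geq h_i$ and $\|g-z_i\|\leq u_iT+\hat r_i$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
Drop the indices and put the origin at $p^a_j(0)$. Write $a=p^a_j$, $d=p^d_i(0)$ and $h_0=\|d\|-\hat r$. Define
\begin{equation*}
S=\{q\in\R^n\mid \|q-d\|\geq u\|q\|/w+\hat r\}.
\end{equation*}
As in \cite[Prop.~1]{liu}, $S$ is closed and convex, because $(u\|q\|/w+\hat r)^2-\|q-d\|^2$ is convex when $u\geq w$. Since $u+w\leq1$, it contains $B(0,wh_0)$.

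We claim that $S\cap\D\subset\Omega^{\{i\}}_j$. Let $q\in S$ and $T'=\|q\|/w$. If $T'\geq s=E^3$, then $uT'+\hat r\geq vT'+r$. If $T'<s$, regularity gives $\|q-d\|\geq r+s-wT'\geq vT'+r$. This proves the claim.

For almost every $t$, consider the convex function $f(\beta)=\|\dot a-\beta d\|-\beta\hat r-u$ on $[0,\infty)$. It satisfies $|f(\beta)-(\beta h_0-u)|\leq w$. It is therefore negative at zero and has a unique positive root $\beta$, with $u-w\leq\beta h_0\leq u+w$. Let $e$ be the unit vector with $\dot a-\beta d=(u+\beta\hat r)e$. Set
\begin{equation*}
\dot z=ue,\quad z(0)=d,\qquad \dot\sigma=-\beta,\quad\sigma(0)=1,
\end{equation*}
and $h=\sigma h_0$. The derivative of $z-a-\sigma d$ is $-\beta\hat re$, so
\begin{equation}\label{eq:tube}
\|z-a-\sigma d\|\leq(1-\sigma)\hat r.
\end{equation}
Hence $\|z-a\|\leq\hat r+h$. The equation $f(\beta)=0$ also gives $\dot a/\beta\in S$. Integrating and using convexity, we obtain $a\in(1-\sigma)S\subset S$. This proves 1).

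For 2), note that $a+\sigma S\subset S$ and $g\notin S$, so $(g-a)/\sigma\notin S$. Since $B(0,wh_0)\subset S$, we get $T\geq h$. By the definition of $S$, we also get $\|g-a-\sigma d\|<uT+\sigma\hat r$. Together with \eqref{eq:tube}, this yields $\|g-z\|\leq uT+\hat r$.

Finally, take $z_i=\Pi_\D z$. The projection increases neither the speed nor the distances to $a$ and $g$.
\end{Proof}

\subsection{Crowds and Fortresses}

For $k\geq0$, let
\begin{equation*}
H_k=2^kE^6,\qquad \tau_k=H_k/E^2.
\end{equation*}
A clock is in \emph{band $k$} if it lies in $[H_k,2H_k)$. A \emph{$k$-cell} is a half-open cube of the grid with side $\tau_k$. A \emph{$k$-wall} is a hyperplane on which one coordinate equals an integer multiple of $EH_k$. Every $(k+1)$-wall is a $k$-wall. The \emph{speed class} of robot $i$ is $\lfloor Ev_i\rfloor$, so there are at most $E$ classes.

Fix a maximal $1$-separated subset of $\D$ and call its points \emph{posts}. Every point of $\D$ is within distance $1$ of a post.

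\begin{Lemma}[Posts near a Convex Surface]\label{lem:posts}
Let $X$ be closed and convex, and let $R\geq1$. A ball of radius $R$ contains at most $CR^{n-1}$ posts that are within distance $1$ of $\partial X$.
\end{Lemma}

\begin{Proof}
Let $B'$ be the concentric ball of radius $2R$. The posts in question are within distance $1$ of $\partial(X\cap B')$. If this set is nonempty, it is the image of the sphere $\partial B'$ under $\Pi_{X\cap B'}$, so it can be covered by $CR^{n-1}$ unit balls. At most $C$ posts are within distance $1$ of each such ball.
\end{Proof}

\begin{Definition}[Fortress]
Given a $k$-cell, let $K$ be the smallest closed box bounded by $k$-walls that contains the $6EH_k$-neighborhood of the cell. The \emph{fortress} $F$ of the cell is the set of posts within distance $1$ of $\partial K\cup(\partial\G\cap K)$.
\end{Definition}

The sides of $K$ have length at most $15EH_k$, so Lemma~\ref{lem:posts} gives
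\begin{equation}\label{eq:fort}
|F|\lesssim H_k^{n-1}.
\end{equation}

Each virtual robot is in one of five modes.
\begin{itemize}
\item A \emph{chasing} robot follows Lemma~\ref{lem:chase}. It is released when its clock reaches zero.
\item A \emph{traveling} robot moves at constant velocity to a post that it owns. Its clock falls linearly and reaches zero on arrival.
\item A \emph{posted} robot has arrived at its post and stays there with clock zero.
\item A \emph{released} robot stands still. Its clock rises at unit rate until it reaches $h_i(0)$, and then stays constant.
\item An \emph{idle} robot stays at its initial position with $h_i\equiv0$.
\end{itemize}

Allocated defenders start by chasing, and the others are idle. Algorithm~\ref{alg:crowd} is run for band $k$ at every time $0,\tau_k,2\tau_k,\ldots$, with simultaneous operations taken in a fixed order. Only finitely many bands occur, since $h_i\leq\diam\D$. Robots released at time $0$ are declared idle instead, and their clocks are reset to $h_i\equiv0$. Unless stated otherwise, the state at a given time is the state after these operations.

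\begin{algorithm}[t]
\caption{Crowd Conversion in Band $k$ at Time $t$}\label{alg:crowd}
\ForAll{$k$-cells, with fortress $F$, and all speed classes}{
$A\gets$ the chasing robots of this class that lie in the cell and have clocks in band $k$\;
\If{$A\neq\emptyset$ and $|A|\geq|F|$}{
All robots of $A$ stop chasing\;
Offer a different robot of $A$ to each post of $F$, and release the rest\;
\ForAll{offers of a robot $i$ to a post $P$}{
$T_i\gets\max\{H_k,\ \|z_i-P\|/(v_i+3/E)\}$\;
\eIf{$P$ has an owner with arrival time at most $t+T_i$}{
Release $i$\;
}{
Release the owner of $P$, if any\;
Make $i$ the owner, traveling with arrival time $t+T_i$\;
}
}
}
}
\end{algorithm}

A post has at most one owner. The arrival time of its owner never increases, and a posted robot is never replaced. Every travel time satisfies $H_k\leq T_i\leq E^3H_k$, because the distance is at most $CEH_k$ and $v_i\geq1/E$.

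Call a robot \emph{busy} if it is chasing or traveling. Only busy robots move, at speed at most $v_i+3/E\leq1$, and a robot that ceases to be busy is never busy again. Clocks are continuous, never exceed their initial values, and satisfy
\begin{equation}\label{eq:rate}
E^{-3}\leq-\dot h_i\leq2\quad\text{while robot $i$ is busy.}
\end{equation}

\subsection{Interception and Sparsity}

The first property of the construction is that a fortress takes over the tasks of the whole crowd, including those of its released members.

\begin{Proposition}[Virtual Interception]\label{prop:intercept}
Suppose that the path of an allocated attacker $j$ first meets $\G$ at time $t^*$. Then there are a time $t\leq t^*$ and a robot $i$ such that
\begin{equation*}
h_i(t)=0,\qquad \|z_i(t)-p^a_j(t)\|\leq r_i-E^2.
\end{equation*}
\end{Proposition}

\begin{Proof}
See Appendix~\ref{app:intercept}.
\end{Proof}

The second property is that the attackers cannot create congestion at any scale.

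\begin{Proposition}[Virtual Sparsity]\label{prop:sparse}
At every time:
\begin{enumerate}
\item each ball of radius $H_k$ contains $\lesssim H_k^{n-1}$ busy robots with clocks in band $k$;
\item the points $z_i$ with weights $1+h_i$ are $E^C$-sparse.
\end{enumerate}
\end{Proposition}

\begin{Proof}
See Appendix~\ref{app:sparse}.
\end{Proof}

\begin{Remark}[Rising Clocks]
Over a long game, arbitrarily many robots can be released at the same point. Their clocks rise again so that their physical counterparts gain the freedom to move out of the way of later arrivals.
\end{Remark}

\section{Collision-Free Tracking of Sparse References}\label{sec:4}

This section is independent of the game. Let $Q\geq1$, and let $\eta>0$ be sufficiently small in terms of $n$, with $1/\eta$ an integer. A \emph{$(Q,\eta)$-input} is a finite family of references $y_i:[0,\infty)\to\R^n$ and tolerances $\rho_i:[0,\infty)\to[1,\infty)$ such that:
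\begin{itemize}
\item $y_i$ is $\ell_i$-Lipschitz with $\ell_i\leq1$, and the points $y_i(0)$ are $1$-separated;
\item $\rho_i$ is bounded and $\eta$-Lipschitz, and $\rho_i(0)=1$;
\item the points $y_i(t)$ with weights $\rho_i(t)$ are $Q$-sparse for every $t$.
\end{itemize}
The input is revealed as time passes. We first perturb the references so that each unit ball contains boundedly many of them, and then remove the remaining conflicts locally.

\subsection{Multiscale Spreading}

A robot with a large tolerance can afford to lag behind its reference, and thereby learns its path in advance. For $t\geq1$, let $\theta_i(t)$ be the solution of $\theta+\rho_i(\theta)=t$, and let $\theta_i(t)=0$ for $t\leq1$. Put
\begin{equation*}
\hat y_i=y_i\circ\theta_i,\qquad\hat\rho_i=\rho_i\circ\theta_i.
\end{equation*}
The function $\theta_i$ is nondecreasing and $(1-\eta)^{-1}$-Lipschitz. Thus $\hat y_i$ is $(\ell_i+2\eta)$-Lipschitz and $\hat\rho_i$ is $2\eta$-Lipschitz. Since $0\leq t-\theta_i(t)\leq\hat\rho_i(t)$,
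\begin{equation}\label{eq:delay}
\|\hat y_i-y_i\|\leq\hat\rho_i,\qquad \hat\rho_i/2\leq\rho_i\leq2\hat\rho_i.
\end{equation}

Let $L_0=1$, and for $k\geq1$ define
\begin{gather*}
\eta_k=2^{-k}\eta,\quad m_k=(n/\eta_k)^n,\quad \Lambda_k=(n/\eta_k)^{n+1},\\
L_k=\Lambda_kL_{k-1},\qquad O_k=L_{k-1}\{0,\ldots,m_k-1\}^n.
\end{gather*}
The set $O_k$ of \emph{offsets} contains $0$ and has diameter at most $nm_kL_{k-1}=\eta_kL_k$.

Start with $Y_i^{\bar k}=\hat y_i$, where $\bar k$ is so large that $\hat\rho_i<L_{\bar k}$ for all $i$ and all times. For $k=\bar k,\ldots,1$, \emph{stage $k$} constructs $Y^{k-1}$ from $Y^k$ as follows. It uses the knots $t_l=lL_k$ and the grid of cubes with side $L_{k-1}$.

\begin{enumerate}
\item Robot $i$ is \emph{eligible} at $t_l$ if $\hat\rho_i(t_l)\geq8L_k$. This requires $l\geq8$, since $\hat\rho_i(t)\leq1+2\eta t$. A robot that is not eligible has offset $o_i(t_l)=0$.
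\item The \emph{label} of an eligible robot consists of the three cubes containing $Y^k_i(t_{l-1})$, $Y^k_i(t_l)$ and $Y^k_i(t_{l+1})$, together with $o_i(t_{l-1})$. The last entry is replaced by a special symbol if the robot was not eligible at $t_{l-1}$.
\item Among the robots with a given label, the elements of $O_k$ are dealt out cyclically, in order of index, as the offsets $o_i(t_l)$.
\item Robot $i$ is \emph{involved} in the round $[t_l,t_{l+1}]$ if it is eligible at one or both ends. In that case, $Y^{k-1}_i$ is affine on the round and equals $Y^k_i+o_i$ at both ends. Otherwise, $Y^{k-1}_i=Y^k_i$ on the round.
\end{enumerate}

Stages without eligible robots change nothing, so the output $Y_i=Y_i^0$ does not depend on $\bar k$.

\begin{Proposition}[Bounded Multiplicity]\label{prop:spread}
For every $(Q,\eta)$-input:
\begin{enumerate}
\item $Y_i(0)=y_i(0)$, $Y_i$ is $(\ell_i+3\eta)$-Lipschitz, and $\|Y_i-y_i\|\leq4\rho_i$;
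\item for each integer $l\geq0$, the points $Y_i(l+1)$ are determined by the input on $[0,l]$;
\item at every time, each unit ball contains $Y_i$ for at most $\nu=CQ\eta^{-5n(n+1)}$ indices $i$.
\end{enumerate}
\end{Proposition}

\begin{Proof}
See Appendix~\ref{app:spread}.
\end{Proof}

\subsection{Local Avoidance}

Once each robot has boundedly many neighbors, a small change of velocity avoids all of them.

\begin{Theorem}[Collision-Free Tracking]\label{thm:track}
There is a deterministic rule that assigns to every $(Q,\eta)$-input trajectories $p_i$ with $p_i(0)=y_i(0)$ such that, at all times and for all $i\neq i'$,
\begin{gather*}
\|\dot p_i\|\leq\ell_i+5\eta,\qquad\|p_i-y_i\|\leq7\rho_i,\\
\|p_i-p_{i'}\|\geq\eta^{C}/Q^2.
\end{gather*}
For each integer $l\geq0$, the velocities on $(l,l+1)$ are constant and are determined by the input on $[0,l]$.
\end{Theorem}

\begin{Proof}
Let $\sigma=\eta/(C_1\nu)$, where $C_1=C_1(n)$ is large. We maintain the property that, at each integer time $l$, the points $p_i(l)$ are $\sigma$-separated and $p_i(l)\in B(Y_i(l),\eta)$. This holds at $l=0$.

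Choose the points $p_i(l+1)\in B(Y_i(l+1),\eta)$ in order of index, and interpolate linearly. Every such choice gives a speed of at most $\ell_i+5\eta\leq2$. A robot that is more than $5$ away from robot $i$ at time $l$ therefore stays at least $1$ away during the step. By Proposition~\ref{prop:spread}, at most $C\nu$ other robots remain to be considered.

Let $i'<i$ be one of them. Write $a=p_i(l)-p_{i'}(l)$ and $b=p_i(l+1)-p_{i'}(l+1)$, and let $b_\perp$ be the component of $b$ orthogonal to $a$. We require $\|b_\perp\|>\sigma$. This excludes a cylinder of radius $\sigma$, which occupies a fraction at most $C(\sigma/\eta)^{n-1}\leq C\sigma/\eta$ of $B(Y_i(l+1),\eta)$. For large $C_1$, all these cylinders cover at most half of the ball. We select a point outside them by any fixed rule.

The requirement gives $\|b\|>\sigma$, so the property is maintained. For $\lambda\in[0,1]$, consider the relative position $a+\lambda(b-a)$. If $\lambda\leq\sigma/8$, its norm is at least $\sigma-4\lambda\geq\sigma/2$. If $\lambda\geq\sigma/8$, its norm is at least $\lambda\|b_\perp\|\geq\sigma^2/8$. The separation is thus always at least $\sigma^2/8\geq\eta^C/Q^2$.

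Finally, $\|p_i-Y_i\|\leq2+\eta\leq3$, and hence $\|p_i-y_i\|\leq7\rho_i$.
\end{Proof}

\section{Collision-Free Defense}\label{sec:5}

\subsection{Reference Generation}

Two adjustments are needed before Theorem~\ref{thm:track} can be applied to the virtual robots. The tolerances must start at one, although the clocks may start at large values and the defenders may start in a dense formation. The references must also stay away from $\partial\D$. We handle the first issue by a short start-up phase and the second by an inward shift.

\begin{Proposition}[Reference Trajectories]\label{prop:ref}
The virtual defense yields an $(E^C,1/E)$-input $(y_i,\rho_i)$, determined at time $t$ by the attacker paths on $[0,t]$, such that:
\begin{enumerate}
\item $y_i(0)=p^d_i(0)$, and $y_i$ is $(v_i+5/E)$-Lipschitz;
\item $B(y_i,8\rho_i)\subset\D$ at all times;
\item whenever $h_i=0$, we have $\rho_i=1$ and $\|y_i-z_i\|\leq E$.
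\end{enumerate}
\end{Proposition}

\begin{Proof}
See Appendix~\ref{app:ref}.
\end{Proof}

\subsection{Performance Guarantee}

We can now state the main result.

\begin{Theorem}[Collision-Free Allocation Guarantee]\label{thm:main}
For each $n\geq2$ there is a constant $\alpha$ with the following property. Consider any $(\kappa,s)$-regular instance in $\R^n$, any feasible allocation, any $\eps\in(0,1]$, and any body diameter
\begin{equation*}
\delta\leq(\eps/\kappa)^{\alpha}s.
\end{equation*}
There is a deterministic defense strategy, with piecewise constant velocities and speeds at most $(1+\eps)v_i$, such that for every behavior of the attackers the motion is $\delta$-collision-free and no allocated attacker reaches $\G$. In particular, these defenders can guarantee
\begin{equation*}
J\leq M-\Gamma^*.
\end{equation*}
\end{Theorem}

\begin{Proof}
Apply Theorem~\ref{thm:track} to the input of Proposition~\ref{prop:ref}, and let $p^d_i=p_i$. The motion on $[l,l+1]$ is determined by the attacker paths on $[0,l]$, so this is a valid strategy. By \eqref{eq:units}, the speed of defender $i$ is at most $v_i+10/E\leq(1+\eps)v_i$.

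The defenders remain $E^{-C}$-separated. Moreover, $B(p^d_i,1)\subset B(y_i,8\rho_i)\subset\D$. Since $s=E^3$, $E\leq2C_0\kappa/\eps$ and $\kappa/\eps\geq2$, there is $\alpha=\alpha(n)$ with $(\eps/\kappa)^\alpha s\leq E^{-C}$. The motion is therefore $\delta$-collision-free.

Suppose that an allocated attacker $j$ reaches $\G$ at time $t^*$. Take $t\leq t^*$ and $i$ from Proposition~\ref{prop:intercept}. By Proposition~\ref{prop:ref},
\begin{equation}\label{eq:capture}
\|p^d_i(t)-p^a_j(t)\|\leq7+E+r_i-E^2<r_i-1.
\end{equation}
Regularity implies $t>0$. By continuity, the attacker was inside the capture region at some time before $t$. It was thus captured before $t^*$, a contradiction.
\end{Proof}

\begin{Remark}[Derated Speeds and Priorities]
If the actual maximum speeds $V_i$ satisfy $V_i\geq(1+\eps)\max_jw_j$, one can compute the allocation with $v_i=V_i/(1+\eps)$ and execute it with the existing robots. Since the theorem applies to every feasible allocation, the allocation may come from a heuristic such as that of \cite{liu}, or from an objective that weights the attackers by priority.
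\end{Remark}

\begin{Remark}[Tracking Errors]
Suppose that each vehicle follows its planned trajectory only up to an error of $\delta/4$. Bodies of diameter $\delta/2$ are then still collision-free, and the slack in \eqref{eq:capture} preserves the bound on $J$. The guarantee thus extends to any vehicle dynamics for which such an error bound is available.
\end{Remark}

\subsection{Necessity of the Speed Margin}

One might expect that a larger capture radius could replace the speed margin. The next theorem shows that no fixed enlargement can do so, however small the bodies are. It also shows that the admissible ratio $\delta/s$ in Theorem~\ref{thm:main} must tend to zero with $\eps$.

\begin{Theorem}[No Guarantee without a Speed Margin]\label{thm:lower}
Let $n\geq2$, $\delta\in(0,1]$ and $\mu\geq0$. There are a $(2,1)$-regular instance with distinct defender speeds and $\Gamma^*=M=N$, and a number $\eps_0>0$, with the following property. If the attackers run straight to the target, then every $\delta$-collision-free defense with speeds at most $(1+\eps_0)v_i$ and capture radii $r_i+\mu$ has $J\geq1$.
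\end{Theorem}

\begin{Proof}
\emph{The instance.} Let $b\geq10$ be large. By perturbing a lattice, choose $N\geq b^{2n-1}/C$ points $d_i$ in the shell $b^2\leq\|q\|\leq b^2+b$ that are $1$-separated and have distinct directions $e_i=-d_i/\|d_i\|$. Choose $\theta\in(0,1/b]$ with $\|e_i-e_{i'}\|\geq3\theta$ for $i\neq i'$, and speeds
\begin{equation*}
1\leq v_1<\cdots<v_N\leq1+\theta.
\end{equation*}
Let $R$ be large in terms of these choices and $\mu$. Set $\D=B(0,2R)$, $\G=B(0,R-1/2)$, $r_i=1$ and $\eps_0=R^{-2}$. Defender $i$ starts at $d_i$, and attacker $i$ starts at $a_i=Re_i$. Put
\begin{equation*}
T_i=\frac{\|a_i-d_i\|-1}{v_i},\qquad w_i=\frac1{2(T_i+1)}.
\end{equation*}
This instance is $(2,1)$-regular. If $q\in\Omega^{\{i\}}_i$, the triangle inequality gives $(v_i/w_i-1)\|q-a_i\|\leq v_iT_i$, and hence
\begin{equation*}
\|q-a_i\|\leq\frac{w_iT_i}{1-w_i}=\frac{T_i}{2T_i+1}<\frac12.
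\end{equation*}
So $\Omega^{\{i\}}_i$ misses $\G$, and $\Gamma^*=N$.

\emph{The roles are forced.} Attacker $i$ runs radially inward. It stays within $1/2$ of $a_i$ and arrives at time $T_i+1=R/v_i+O(1)$, where $O(1)$ refers to $R\to\infty$. To stop it, some defender must come within $\mu+3/2$ of $a_i$ by that time. The factor $1+\eps_0$ adds at most $1/4$ to the distance that a defender can cover before the last arrival.

Suppose that all attackers are stopped. A defender $i'<i$ cannot stop attacker $i$, since it covers only $(v_{i'}/v_i)R+O(1)$ in the time available. No defender can stop two attackers, since that takes a path of length at least $(1+3\theta)R-O(1)$, while at most $(1+\theta)R+O(1)$ is available. By downward induction on $i$, defender $i$ stops attacker $i$.

\emph{The defenders must crowd.} Let $x_i$ be the position of defender $i$ at time $b^2$, which precedes every capture. Then
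\begin{align*}
\|x_i-d_i\|&\leq v_ib^2+1/4,\\
\|x_i-a_i\|&\leq\|a_i-d_i\|-v_ib^2+\mu+2.
\end{align*}
Since $a_i-d_i$ is a positive multiple of $e_i$, the second inequality gives $e_i^T(x_i-d_i)\geq v_ib^2-\mu-2$. Combining this with the first yields
\begin{equation*}
\|x_i-d_i-v_ib^2e_i\|^2\leq4(\mu+2)b^2.
\end{equation*}
Also $\|d_i+v_ib^2e_i\|\leq b$, because $\|d_i\|$ and $v_ib^2$ both lie in $[b^2,b^2+b]$. All $N$ points $x_i$ therefore lie in $B(0,3b\sqrt{\mu+2})$. As they are $\delta$-separated,
\begin{equation*}
b^{2n-1}\leq CN\leq C\big(b\sqrt{\mu+2}/\delta\big)^n.
\end{equation*}
Since $2n-1>n$, this fails for large $b$.
\end{Proof}

\section{Conclusion}

We studied the allocation guarantee of convex reach-avoid games for defenders that must not collide. On regular instances, any positive speed margin preserves the guarantee for bodies whose size is polynomially small in $\eps/\kappa$, uniformly in the number of robots and the size of the domain. Without a speed margin, no such uniform guarantee holds, even with enlarged capture radii. The positive result uses a crowd to seal its surroundings, which leaves traffic sparse enough to be deconflicted online.

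Several questions remain open. We have not determined the best exponent $\alpha$, and our strategy is centralized and uses memory. It executes an allocation chosen at the initial time, and we have not shown that the monotone reallocation of \cite{liu} can be added with the same body size. We do not know whether the exact minimax value of the point game is preserved in the same way. Finally, Theorem~\ref{thm:lower} uses unequal speeds, so it leaves open whether identical defenders need a speed margin when their capture radii are enlarged.

\appendix

\subsection{Proof of Proposition \ref{prop:intercept}}\label{app:intercept}

\begin{Proof}
Let $g=p^a_j(t^*)\in\partial\G$. By feasibility, $g\notin\Omega^{\{i\}}_j$ for some $i\in\C_j$. By Lemma~\ref{lem:chase}, robot $i$ stops chasing at a time $t_0<t^*$. If it stops because its clock reaches zero, the same lemma gives the conclusion with $t=t_0$.

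Otherwise, robot $i$ belongs to a crowd that is converted at time $t_0$, say in band $k$ with box $K$ and fortress $F$. Just before the conversion, its clock is in band $k$, so
\begin{equation*}
\|z_i(t_0)-p^a_j(t_0)\|\leq E^4+2H_k\leq3H_k.
\end{equation*}
The attacker is therefore inside $K$, at distance at least $5EH_k$ from $\partial K$. Let $t$ be the first time in $[t_0,t^*]$ at which it meets $\partial K$, or $t=t^*$ if there is no such time. The point $g'=p^a_j(t)$ lies in $\D$ and in $\partial K\cup(\partial\G\cap K)$. Hence some post $P\in F$ is within distance $1$ of $g'$.

Let $i'$ be the robot offered to $P$ at this conversion. It has the same cell and speed class as $i$. Thus $\|z_{i'}(t_0)-z_i(t_0)\|\leq n\tau_k$ and $v_{i'}+3/E\geq u_i+1/E$. Put $T=\|g'-p^a_j(t_0)\|/w_j$, so that $T\leq t-t_0$.

If $g'\in\partial K$, then $T\geq5EH_k$ and
\begin{equation*}
\|z_{i'}(t_0)-P\|\leq w_jT+5H_k\leq(u_i+1/E)T.
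\end{equation*}
Otherwise $g'=g$, and Lemma~\ref{lem:chase} gives $T\geq H_k$ and
\begin{equation*}
\|z_{i'}(t_0)-P\|\leq u_iT+E^4+n\tau_k+1\leq(u_i+1/E)T,
\end{equation*}
where we used $E^4+n\tau_k+1\leq(n+2)\tau_k\leq H_k/E$.

In both cases, the travel time offered by $i'$ is at most $T$. From then on, $P$ has an owner whose arrival time is at most $t_0+T\leq t$. At time $t$ this owner is posted. Its clock is zero and its distance to the attacker is at most $1$, which suffices by \eqref{eq:units}.
\end{Proof}

\subsection{Proof of Proposition \ref{prop:sparse}}\label{app:sparse}

\begin{Proof}
Fix a time $t$.

\emph{1) Chasing robots.} Just after Algorithm~\ref{alg:crowd} is run for band $k$, each $k$-cell contains at most $|F|$ chasing robots of each class in that band. By \eqref{eq:fort}, a ball of radius $2H_k$ then contains $\lesssim H_k^{n-1}$ chasing robots in band $k$.

Let $t_0$ and $t_1$ be the last multiples of $\tau_k$ and $\tau_{k+1}$ not exceeding $t$, so that $t-2\tau_k<t_1\leq t_0\leq t$. Consider a robot that is chasing in band $k$ at time $t$. Either it was in band $k$ at $t_0$, or its clock at $t_1$ lay in $[2H_k,2H_k+2\tau_k]$, which is inside band $k+1$. It has since moved by at most $2\tau_k$. The preceding bound, for $k$ and for $k+1$, gives the claim.

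\emph{Traveling robots.} A traveling robot in band $k$ received its post from a conversion in a band $k'\geq k$. That post is within distance $1$ of $\partial\G$ or of a $k$-wall. By \eqref{eq:rate}, it is within $2E^3H_k$ of the robot. Only $\lesssim1$ $k$-walls come that close to a given ball of radius $H_k$. Since different traveling robots own different posts, Lemma~\ref{lem:posts} bounds their number by $\lesssim H_k^{n-1}$.

\emph{2)} Fix $L\geq1$ and a ball $B$ of radius $L$. We count the robots with $z_i(t)\in B$ and $L\leq1+h_i(t)<2L$. Idle and posted robots contribute only if $L=1$. They lie in two $1$-separated sets, so they contribute at most $C$. For the remaining robots, let $k\geq0$ be the least index with $H_k\geq2L$. Then $H_k\lesssim L$, and there are two cases.

Suppose first that $h_i(0)<2H_k$. By \eqref{eq:rate}, the robot moves for a total time of at most $2E^3H_k$, so it started within distance $\lesssim L$ of $B$. If $L\leq2H_0$, the initial separation allows only $\lesssim1$ such robots. If $L>2H_0$, then $H_k<4L$ and
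\begin{equation*}
H_0\leq L/2\leq h_i(t)\leq h_i(0)<8L.
\end{equation*}
At time $0$ the robot was therefore busy in one of at most five bands, each of size comparable to $L$. Part 1) at time $0$ gives the bound $\lesssim L^{n-1}$.

Suppose next that $h_i(0)\geq2H_k$. Since $h_i(t)<H_k$, the clock has crossed band $k$ while the robot was busy. By \eqref{eq:rate}, the crossing lasted at least $H_k/2$. After it, the clock fell for a time at most $E^3H_k$ and then rose for a time at most $H_k$. It had no constant period, because the robot is not posted and the clock has not returned to $h_i(0)$. Consequently, at one of the nonnegative times
\begin{equation*}
t-lH_k/4,\qquad l=0,1,\ldots,4E^3+6,
\end{equation*}
the robot was busy in band $k$ and within distance $\lesssim L$ of $B$. Applying part 1) at these times gives the bound $\lesssim L^{n-1}$.
\end{Proof}

\subsection{Proof of Proposition \ref{prop:spread}}\label{app:spread}

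\begin{Proof}
\emph{1) Speed and displacement.} All offsets vanish at time $0$, so $Y_i(0)=y_i(0)$. Stage $k$ preserves continuity and raises the Lipschitz constant by at most $\eta_k$. Hence every $Y^k_i$ is $(\ell_i+3\eta)$-Lipschitz, and in particular $2$-Lipschitz. Throughout a round of stage $k$ in which robot $i$ is involved,
\begin{equation}\label{eq:involved}
\|Y^{k-1}_i-Y^k_i\|\leq3L_k,\qquad\hat\rho_i\geq7L_k.
\end{equation}
The numbers $L_k$ at least double with $k$, so summing over the stages gives $\|Y_i-\hat y_i\|\leq\hat\rho_i$. With \eqref{eq:delay}, we obtain $\|Y_i-y_i\|\leq4\rho_i$.

\emph{2) Causality.} Say that a quantity is \emph{known at time $t$} if the input on $[0,t_+]$ determines it. We claim that, in stage $k$, the robots eligible at $t_l$, their offsets, and their positions $Y^k_i$ at $t_{l-1},t_l,t_{l+1}$ are known at $t_{l-2}$. The claim implies that the robots involved in a round, and their paths $Y^{k-1}_i$ on it, are known a time $L_k$ before the round begins.

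We use induction, downward on $k$ and upward on $l$, and may assume $l\geq8$. Eligibility at $t_l$ means $\theta_i(t_l)\leq t_l-8L_k$. This is equivalent to $\rho_i(t_l-8L_k)\geq8L_k$, which is known in time.

Let $i$ be eligible and let $t'\leq t_{l+1}$. For every $k'>k$, the round of stage $k'$ containing $t'$ is known at $t'-L_{k'}\leq t_{l-2}$. If $i$ is involved in one of these rounds, the lowest such stage determines $Y^k_i(t')$. Otherwise $Y^k_i(t')=y_i(\theta_i(t'))$, and by \eqref{eq:involved},
\begin{equation*}
\theta_i(t')\leq\theta_i(t_{l+1})\leq t_{l+1}-7L_k\leq t_{l-2}.
\end{equation*}
The positions, and hence the labels and offsets, are therefore known at $t_{l-2}$. This proves the claim.

In the same way, for an integer $l$, the point $Y_i(l+1)$ either is determined by a round known at time $l+1-L_1\leq l$, or equals $y_i(\theta_i(l+1))$ with $\theta_i(l+1)\leq l$.

\emph{3) Multiplicity.} By \eqref{eq:delay}, the points $\hat y_i$ with weights $\hat\rho_i$ are $CQ$-sparse. Summing over dyadic ranges of weights, we find that for $1\leq L\leq L'$ and every ball $B$ of radius $L$,
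\begin{equation}\label{eq:summed}
\big|\{i\mid\hat y_i\in B,\ L\leq\hat\rho_i\leq L'\}\big|\leq CQ(L')^{n-1}.
\end{equation}

Let $\nu_k$ be the maximum, over all times $t$ and all balls of radius $L_k$, of the number of robots with $Y^k_i(t)$ in the ball and $\hat\rho_i(t)\geq L_k$. Then $\nu_{\bar k}=0$, and $\nu_0$ is the number we must bound. We show that
\begin{equation}\label{eq:rec}
\nu_{k-1}\leq Cm_k^{-n}\nu_k+C\Lambda_k^{5n}+CQL_k^{n-1}.
\end{equation}
Fix a time $t=(1-\lambda)t_l+\lambda t_{l+1}$ in a round of stage $k$, and a ball $B$ of radius $L_{k-1}$. We count the robots with $Y^{k-1}_i(t)\in B$ and $\hat\rho_i(t)\geq L_{k-1}$.

Consider first those that fail to be eligible at one or both ends of the round. They have $\hat\rho_i(t)\leq9L_k$. By \eqref{eq:involved}, they are involved in no higher stage at time $t$, so $Y^k_i(t)=\hat y_i(t)$. If such a robot is not involved in stage $k$, then $\hat y_i(t)\in B$. If it is involved, then $\hat y_i(t)$ is within $4L_k$ of the center of $B$ and $\hat\rho_i(t)\geq7L_k$. In both cases \eqref{eq:summed} gives the last term of \eqref{eq:rec}.

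Consider now the robots that are eligible at both ends. The \emph{route} of a robot is the pair of cubes containing $Y^k_i(t_l)$ and $Y^k_i(t_{l+1})$. For the robots being counted, both points are within $6L_k$ of the center of $B$. At most $C\Lambda_k^{2n}$ routes are therefore relevant. Let $N_\gamma$ be the number of all robots that are eligible at $t_l$ and have route $\gamma$. By the definition of $\nu_k$, the sum of $N_\gamma$ over the relevant routes is at most $C\nu_k$.

A label at $t_l$ consists of a route, a preceding cube and a preceding offset. Since $Y^k_i$ is $2$-Lipschitz and $m_k\leq\Lambda_k$, at most $W=C\Lambda_k^{2n}$ labels extend a given route. Cyclic dealing therefore gives each offset $o$ to at most $N_\gamma m_k^{-n}+W$ of the $N_\gamma$ robots. Those among them that are eligible at $t_{l+1}$ have one of at most $W$ labels there. These labels record $\gamma$ and $o$, so they are carried by no other robots. Hence at most
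\begin{equation*}
N_\gamma m_k^{-2n}+2W
\end{equation*}
robots eligible at both ends have route $\gamma$ and a given pair of offsets $(o,o')$.

For a fixed route, the condition $Y^{k-1}_i(t)\in B$ confines $(1-\lambda)o+\lambda o'$ to a ball of radius $CL_{k-1}$. One of the two coefficients is at least $1/2$, and $O_k$ is $L_{k-1}$-separated. So at most $Cm_k^n$ pairs $(o,o')$ are possible. Summing over these pairs and over the relevant routes gives the first two terms of \eqref{eq:rec}.

It remains to solve the recursion. Since
\begin{equation*}
\Lambda_k^{5n}+QL_k^{n-1}\leq2Q\Lambda_k^{5n}\prod_{k'=1}^{k-1}\Lambda_{k'}^{n-1},
\end{equation*}
iterating \eqref{eq:rec} yields
\begin{equation*}
\nu_0\leq CQ\sum_{k\geq1}\Lambda_k^{5n}\prod_{k'=1}^{k-1}\big(C\Lambda_{k'}^{n-1}m_{k'}^{-n}\big).
\end{equation*}
The factor with index $k'$ equals $C\eta_{k'}/n$, which is at most $2^{-k'}$ because $\eta$ is small. As $\Lambda_k=(2^kn/\eta)^{n+1}$, we conclude that
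\begin{equation*}
\nu_0\leq CQ\eta^{-5n(n+1)}\sum_{k\geq1}2^{5n(n+1)k-k(k-1)/2}.
\end{equation*}
The series converges to a constant that depends only on $n$.
\end{Proof}

\subsection{Proof of Proposition \ref{prop:ref}}\label{app:ref}

\begin{Proof}
We construct intermediate paths $\zeta_i$ in $\D$, verify their sparsity, and then shift them inward. Fix a ball $B(c,R)\subset\D$ with $R=\diam(\D)/\kappa$. Regularity gives $R\geq2s/\kappa\geq16$.

\emph{Start-up.} If $h_i(0)<H_0$, which includes the idle robots, set
\begin{equation*}
\zeta_i=z_i,\qquad\rho_i(t)=1+\min\{t,h_i(t)\}/E^2.
\end{equation*}

The robots with $h_i(0)$ in band $k$ are divided into \emph{groups} according to the cube, in a grid of side $\omega_k=\tau_k/E^2$, that contains their initial position. By Proposition~\ref{prop:sparse}, a group has $\lesssim H_k^{n-1}$ members. Shrink $B(c,R)$ toward one member by the factor $\omega_k/\diam\D\leq1$. This gives a ball of radius $\omega_k/\kappa$ that lies in $\D$ and within distance $\omega_k$ of that member. Using a cubic lattice in this ball, choose one point for each member so that the points are $\sigma_k$-separated, where $H_k^{1/n}\lesssim\sigma_k$.

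Assign these points $q_i$ to the members so as to minimize $\sum_i\|q_i-p^d_i(0)\|^2$. Since exchanging two assignments does not lower the sum,
\begin{equation*}
(q_i-q_{i'})^T(p^d_i(0)-p^d_{i'}(0))\geq0.
\end{equation*}
As in \cite{turpin}, simultaneous linear interpolation from $p^d_i(0)$ to $q_i$ therefore keeps the group $\min(1,\sigma_k)/\sqrt2$-separated.

The path $\zeta_i$ rests at $p^d_i(0)$ on $[0,\tau_k]$, performs this interpolation on $[\tau_k,2\tau_k]$, and rests at $q_i$ on $[2\tau_k,3\tau_k]$. For $t\geq3\tau_k$, set
\begin{equation*}
\zeta_i(t)=\Pi_\D\big(z_i(t)+\phi_k(t)(q_i-z_i(3\tau_k))\big),
\end{equation*}
where $\phi_k$ falls linearly from $1$ to $0$ on $[3\tau_k,H_k/4]$ and vanishes afterward. Let
\begin{equation*}
\rho_i(t)=1+\min\{(t-2\tau_k)_+,\,h_i(t)\}/E^2.
\end{equation*}

The interpolation has speed at most $C/E^2$. Since $\|q_i-z_i(3\tau_k)\|\leq4\tau_k$, the term with $\phi_k$ adds a speed of at most $32/E^2$. Thus every $\zeta_i$ is $(v_i+4/E)$-Lipschitz. Every $\rho_i$ is bounded and $2/E^2$-Lipschitz, with $\rho_i(0)=1$.

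For a robot with initial band $k$, \eqref{eq:rate} gives $h_i\geq H_k/2$ on $[0,H_k/4]$. On that interval, $\rho_i=1+(t-2\tau_k)_+/E^2$. Afterward, $\zeta_i=z_i$ and $t-2\tau_k\geq h_i/16$, so
\begin{equation}\label{eq:comparable}
\rho_i\leq1+h_i\leq16E^2\rho_i.
\end{equation}
In particular, for every robot, $h_i=0$ implies $\zeta_i=z_i$ and $\rho_i=1$.

\emph{Sparsity.} Fix $t$, $L\geq1$ and a ball $B$ of radius $L$. We count the robots with $\zeta_i(t)\in B$ and $L\leq\rho_i(t)<2L$. Below, $k$ denotes the initial band of the robot.
\begin{itemize}
\item Robots with $h_i(0)<H_0$, and robots with $t\leq\tau_k$, have $\rho_i\lesssim1$ and are within distance $\lesssim1$ of their initial positions. They contribute $\lesssim1$.
\item The condition $\tau_k<t\leq3\tau_k$ holds for at most two values of $k$. Here $L\leq H_k$, so $\lesssim1$ groups meet $B$. If $t\leq2\tau_k$, then $L=1$ and each group contributes $\lesssim1$ by its separation. If $t>2\tau_k$, each contributes at most
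\begin{equation*}
C(1+L/\sigma_k)^n\lesssim1+L^n/H_k\leq2L^{n-1}.
\end{equation*}
\item If $3\tau_k<t<H_k/4$, then $H_k/E^4\leq\rho_i\leq H_k$. Only $\lesssim1$ values of $k$ are possible, and each has $L\leq H_k\lesssim L$. These robots are within $H_k$ of their initial positions. By part 1) of Proposition~\ref{prop:sparse} at time $0$, they contribute $\lesssim L^{n-1}$.
\item If $t\geq H_k/4$, then \eqref{eq:comparable} and part 2) of Proposition~\ref{prop:sparse} give a contribution $\lesssim L^{n-1}$.
\end{itemize}
Hence the points $\zeta_i$ with weights $\rho_i$ are $E^C$-sparse.

\emph{Inward shift.} The set $\D'=\{q\mid B(q,8)\subset\D\}$ is closed and convex. It contains $B(c,R/2)$ and the initial defender positions. For $q\in\D$, it also contains $q+(8/R)(c-q)$, so $\|q-\Pi_{\D'}q\|\leq8\kappa$. Define
\begin{equation*}
y_i=(1-\lambda_i)\Pi_{\D'}\zeta_i+\lambda_ic,\qquad\lambda_i=16(\rho_i-1)/R.
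\end{equation*}
Since $h_i\leq\diam\D$, we have $0\leq\lambda_i\leq16\kappa/E^2\leq1$. Convexity gives $B(y_i,8(\rho_i-1))\subset\D'$, which proves 2).

We have $y_i(0)=p^d_i(0)$, and the variation of $\lambda_i$ adds a speed of at most $32\kappa/E^2\leq1/E$. This proves 1). Finally,
\begin{equation*}
\|y_i-\zeta_i\|\leq16\kappa\rho_i\leq E\rho_i.
\end{equation*}
This proves 3), and shows that the points $y_i$ with weights $\rho_i$ are still $E^C$-sparse. Every step uses only the initial state and the virtual defense up to the current time.
\end{Proof}

\end{document}
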